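# A Dead Zone Law for Optimal Network Pricing under Projected Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Optimal Network Pricing (ONP) model of Li, Ang and Stein, route flows are correlated Gaussian demands clipped to capacities. A clipped route ignores small price changes and is said to lie in the Dead Zone. We ask how many routes optimal prices leave active, that is, unclipped. The answer is essentially at most one per commodity.

At every local minimizer whose price bounds are slack, the expected number of active routes is at most $|\mathcal K|+O(|\mathcal E|(L+1/\rho))$, plus an explicit regularization term. Here $\mathcal K$ and $\mathcal E$ are the commodities and edges, $L$ is the maximum route length, and $\rho$ is the correlation parameter. The coefficient of $|\mathcal K|$ is best possible, and so is the dependence on $\rho$, up to logarithms.

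For arbitrary nonnegative correlations and weak regularization we prove two further results. The routes whose activation probability exceeds a fixed level above $\pi^*\approx0.235$ number $O(|\mathcal K|+|\mathcal E|)$, and $\pi^*$ is sharp. The routes with activation probability at least $2/3$ are linearly independent. The last result rests on a concavity theorem for the covariance of two clipped Gaussians.

## 1 Introduction

A large network has many more routes than edges, so the same edge loads can be produced by many different route flows. A pricing mechanism has to select among them. Li, Ang and Stein [1] study a platform that prices routes for oblivious users, whose noisy demand is projected onto a capacity box. They treat the resulting Dead Zone mainly as an obstacle for the solver, because a clipped route passes no gradient.

**The question.** On the GÉANT network their solver starts with 7.1% of the routes in the Dead Zone and ends with 64.1%. That instance has 1510 routes and 538 commodities, and
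$$1-538/1510\approx64.4\%.$$
Is there a law that ties the size of the Dead Zone at an optimum to the number of commodities?

**Why route costs do not answer it.** Expensive routes are of course priced out, but most routes may be tied. Suppose that many identical commodities must all cross the same two identical parallel paths. Without the projection, the regularized problem is strictly convex, and its minimizer splits every commodity evenly.

With the projection and correlated noise, this point stops being a local minimizer once there are enough commodities. Each active route passes its noise to the edges it uses. The platform gains by exchanging flow between commodities so that mean edge loads stay fixed and fewer routes are active.

**Contribution and Organization.** Section 2 states the model. Our contributions are the following.

1. **Curvature.** We compute the Hessian of the expected cost in mean-flow coordinates. It is a positive semidefinite matrix minus a diagonal matrix that grows with the number of active neighboring routes (§3).
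2. **The Dead Zone Law.** We bound the expected number of active routes at every local minimizer, and give a lower bound with the same leading term (§4). The law allows any graph, any invertible elasticity matrix, any regularization weight, and nonlinear edge costs.
3. **Arbitrary nonnegative correlation.** We find the sharp threshold $\pi^*$ above which a counting bound holds for all such covariances. At level $2/3$ we obtain a bound with no error term (§5).

Section 6 returns to GÉANT, and §7 concludes. Proofs are in the Appendix.

**Basic notation.** The network is a strongly connected directed graph with vertices $\mathcal V$, edges $\mathcal E$, and a set $\mathcal R$ of $n$ routes. Each route is a path serving exactly one commodity $k\in\mathcal K$. The route–edge and commodity–route incidence matrices are $A$ and $K$.

For $S\subseteq\mathcal R$, let $\operatorname{rk}(S)$ be the rank of the columns of $\binom{K}{A^\top}$ indexed by $S$. If $Kv=0$, then $A^\top v$ is a circulation. Circulations form a space of dimension $\beta=|\mathcal E|-|\mathcal V|+1$, so
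$$\operatorname{rk}(S)\le\#\{\text{commodities served by }S\}+\beta\le|\mathcal K|+\beta.\tag{1}$$
We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The letter $\pi$ always denotes a probability.

### 1.1 Literature Review

**Flows on few paths.** The closest counting result is due to Wang, Tan, Xu and Tang [2]. In deterministic multipath routing, *some* optimum uses at most $|\mathcal K|+|\mathcal E|$ paths. Other optima may use all paths, since one can move freely along the redundant directions studied in [3]. The usual selection rule in transportation, maximum entropy [4], picks a solution of largest support. Our bounds apply to *every* local minimizer. A vertex argument cannot give them, because the expected cost is neither constant nor globally concave along the redundant directions.

**Decision-dependent optimization.** Performative optimality was introduced in [5], and [6] gives conditions for convexity of the performative risk. Taking the mean of a truncated quantity as the decision variable is a known way to expose hidden convexity [7, 8]. We borrow this change of variables to expose negative curvature.

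**Tools.** Bounding a support by second-order optimality and a trace estimate is a known strategy; see Friedland [9] for a recent use in convex geometry. Our sum of reciprocal edge occupancies is in the style of the Caro–Wei bound. Theorem 5.3 is inspired by Mossel and Neeman [10]. They write a Gaussian orthant probability as a function of its marginals, and show that its Hessian becomes negative semidefinite when the off-diagonal entries are damped by the correlation. We treat rectangles, use different coordinates, and need the undamped Hessian.

| Work | Flows | Applies to | Bound |
|---|---|---|---|
| [2] | deterministic | some optimum | commodities + edges |
| [1] | clipped Gaussian | solver output | measured only |
| This paper | clipped Gaussian | every local minimizer | rank + error; rank alone at level $2/3$ |

## 2 Formulating ONP in Mean Flows

Prices $p$ induce the flow $x=\Pi_{[0,\bar x]}(Bp+\zeta)$, where $\zeta\sim\mathcal N(\mu,\Sigma)$, $B$ is invertible, and $0<\bar x_r<\infty$. For $\lambda\ge0$ the platform solves
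$$\min_{p\in[p_{\min},p_{\max}]}\ f(p)=\mathbb E\,C(x)+\tfrac\lambda2\|p\|_2^2\quad\text{s.t.}\quad K\,\mathbb E x\ge l,\tag{ONP}$$
where $C(x)=\sum_e g_e((A^\top x)_e)$. We assume (A1) and (A2) throughout.

> **(A1) Congestion.** Each $g_e$ is in $C^2(\mathbb R)$, and $2c_e\le g_e''\le2\kappa c_e$ on the range of possible loads, where $c_e\ge0$ and $\kappa\ge1$. The matrix $Q=2A\operatorname{Diag}(c)A^\top$ has positive diagonal.
>
> **(A2) Nonnegative correlation.** $\Sigma$ is positive definite and has nonnegative entries.

The model of [1] has quadratic costs, which is the case $\kappa=1$, and $\Sigma=\sigma^2(I+\rho AA^\top)$.

**Activation.** Put $t=Bp+\mu$, $\sigma_r^2=\Sigma_{rr}$ and $Z_r=(\zeta_r-\mu_r)/\sigma_r$. Route $r$ is *active* when $Z_r$ lies between
$$a_r=-t_r/\sigma_r\qquad\text{and}\qquad b_r=(\bar x_r-t_r)/\sigma_r.$$
Let $J_r$ be the indicator of this event, and set
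$$\pi_r=\mathbb EJ_r,\qquad \nu_r=\mathbb E[Z_r\mid J_r=1]=\frac{\varphi(a_r)-\varphi(b_r)}{\pi_r},\qquad V_r=\operatorname{Var}(Z_r\mid J_r=1).$$
As in the experiments of [1], the *Dead Zone fraction* is $\mathrm{DZ}(p)=1-\frac1n\sum_r\pi_r$.

**Mean flows.** The mean flow $m_r=\mathbb Ex_r$ depends only on $t_r$, and $dm_r/dt_r=\pi_r>0$. Hence $p\mapsto m$ is a diffeomorphism from $\mathbb R^n$ onto $\prod_r(0,\bar x_r)$. In these coordinates the demand constraint is linear.

**Definition 2.1 (Free route).** Route $r$ is *free* at $p$ if $p+\xi B^{-1}\mathbf e_r$ lies in the price box for all small $|\xi|$.

At an interior price vector, which is the case analyzed in [1], all routes are free. If $B$ is block diagonal by commodity, a binding price affects only its own commodity. Some restriction of this kind is necessary, since a narrow price box can force all routes to stay active.

**Relative regularization.** We measure the regularizer against congestion on route $r$ by
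$$\varepsilon_r=\frac{\lambda\big(\|B^{-1}\|_2^2+|\nu_r|\,|(B^{-\top}p)_r|/\sigma_r\big)}{Q_{rr}(1-\pi_r)},\qquad\bar\varepsilon=\max_r\varepsilon_r.$$
We have $1-\pi_r\ge2\Phi(-\bar x_r/2\sigma_r)$ and $|\nu_r|\le1+|t_r|/\sigma_r$. Therefore $\bar\varepsilon\le C_0\lambda(1+\|p\|_\infty)^2$. The constant $C_0$ depends only on upper bounds for $\|B\|_\infty$, $\|B^{-1}\|_1$, $\|B^{-1}\|_2$, $\|\mu\|_\infty$, $\bar x_r$, $1/\sigma_r$ and $1/Q_{rr}$, and not on the size of the network.

## 3 Derivatives and the Curvature of Gating

### 3.1 The Mean-Flow Hessian

On the event $J_r=1$, define the *gating weight*
$$w_r=\frac{(1-U_r)\varphi(a_r)+U_r\varphi(b_r)}{\varphi(Z_r)},\qquad U_r=\frac{\Phi(Z_r)-\Phi(a_r)}{\pi_r}.$$
Set $w_r=0$ off this event. On it, $1-w_r$ is the Stein kernel of the truncated normal law.

**Lemma 3.1 (Gating weight).** We have $0\le w_r\le1$, $\ \mathbb Ew_r=\pi_r(1-V_r)>0$, and $\mathbb E\sqrt{w_r}\ge\frac23\pi_r\sqrt{1-\pi_r}$.

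**Lemma 3.2 (Mean-flow Hessian).** Let $G\in C^2(\mathbb R^n)$, $v\in\mathbb R^n$ and $u_r=v_r/\pi_r$. Along the line $m+\xi v$, at $\xi=0$,
$$\frac{d^2}{d\xi^2}\mathbb E\,G(x)=\sum_{r,s}u_ru_s\,\mathbb E[\partial_{rs}G\,J_rJ_s]-\sum_rD_r(G)\,u_r^2,$$
where
$$D_r(G)=\sum_s\frac{\Sigma_{rs}}{\Sigma_{rr}}\,\mathbb E[\partial_{rs}G\,J_s\,w_r].$$
Along the same line, the second derivative of $\frac\lambda2\|p\|_2^2$ is at most $\sum_rQ_{rr}(1-\pi_r)\varepsilon_ru_r^2$.

Write $D_r=D_r(C)$. Every active route that overlaps $r$ and is correlated with it adds to this negative curvature.

**Remark 3.3.** The Probabilistic Strong Convexity theorem of [1] identifies the Hessian of the expectation with the expectation of the almost-sure Hessian. This omits the boundary terms from which $D_r$ arises. Since $\mathbb E\,C(x)$ is bounded and nonconstant in $p$, the claimed inequality $\nabla^2f\succeq\lambda I$ fails on a large enough price box. We therefore do not assume uniqueness, and we treat all local minimizers.

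### 3.2 A Rank Inequality

Define the curvature ratio
$$\eta_r=\frac{Q_{rr}(1-\pi_r)(\kappa\pi_r+\varepsilon_r)}{D_r}.$$

**Proposition 3.4 (Rank inequality).** At any local minimizer of (ONP), every set $S$ of free routes satisfies
$$\sum_{r\in S}(1-\eta_r)_+\le\operatorname{rk}(S).$$

The proof moves only along directions that keep $Km$ fixed, so it needs no constraint qualification.

## 4 The Dead Zone Law

The numerator of $\eta_r$ involves one route, while its denominator involves all overlapping routes. So $\eta_r$ is small when the edges of $r$ are crowded, and few active routes can avoid crowded edges. To use this we need overlapping routes to be correlated.

> **(A3) Shared noise.** For some $\varrho\in(0,1]$, we have $\Sigma_{rs}\ge\varrho\,\Sigma_{rr}$ whenever $r$ and $s$ share an edge.

Put $\Gamma=9|\mathcal E|/(4\varrho)$. The covariance of [1] with $\rho>0$ satisfies (A3) with $\varrho=\rho/(1+\rho L)$, where $L$ is the maximum route length. In that case
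$$\Gamma=\tfrac94|\mathcal E|\,(L+1/\rho).$$

**Theorem 4.1 (Dead Zone Law).** Assume (A3), and let $p$ be any local minimizer of (ONP).

(i) Every set $S$ of free routes satisfies
$$\boxed{\ \sum_{r\in S}\pi_r\le\operatorname{rk}(S)+\kappa\Gamma+\Big(\Gamma\sum_{r\in S}\varepsilon_r\Big)^{1/2}.\ }$$

(ii) For $\delta>0$, let $n_k(\delta)$ count the free routes of commodity $k$ with $\pi_r\ge\delta$. Then
$$\sum_k\big(n_k(\delta)-1\big)_+\le\beta+\Gamma\Big(\frac\kappa\delta+\frac{\bar\varepsilon}{\delta^2}\Big).$$

For fixed $\delta$, $\kappa$ and $\bar\varepsilon$, part (ii) says that only $O(\Gamma)$ commodities keep two appreciably active free routes. This holds however many commodities and routes there are.

The leading term cannot be lowered. A commodity that fits comfortably on each of its routes needs about one active route.

**Proposition 4.2 (Lower bound).** Let $z\ge1$. If $z\sigma_r\le(Km)_k\le\bar x_r-z\sigma_r$ for all routes $r$ of commodity $k$, then $\sum_{r\in k}\pi_r\ge1-2\Phi(1-z)$.

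Combining these two results with (1) determines the Dead Zone fraction.

**Corollary 4.3 (Dead Zone fraction).** Assume (A3), and let $p$ be a local minimizer in the interior of the price box. Then
$$\mathrm{DZ}(p)\ge1-\frac{|\mathcal K|}n-\frac{\beta+\kappa\Gamma}n-\sqrt{\frac{\bar\varepsilon\,\Gamma}n}.$$
If all commodities satisfy the hypothesis of Proposition 4.2, then also
$$\mathrm{DZ}(p)\le1-\frac{|\mathcal K|}n+2\Phi(1-z).$$

For example, take a sparse small-world graph with all origin–destination pairs as commodities, and fix $\rho$. Then $n$ has order at least $|\mathcal V|^2$, while $\Gamma=O(|\mathcal V|\log|\mathcal V|)$. The error terms in the lower bound vanish whenever $\kappa+\bar\varepsilon=o(|\mathcal V|/\log|\mathcal V|)$. In particular, $\lambda$ need not be small.

**Remark 4.4 (Smallest activation probability).** Suppose that all routes are free and $n>|\mathcal K|+\beta$. Taking $\delta=\pi_{\min}$ in (ii) gives
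$$\pi_{\min}^2\le\frac{\Gamma(\kappa+\bar\varepsilon)}{n-|\mathcal K|-\beta}.$$
The operational sample bound of [1] scales as $\pi_{\min}^{-4}$. Optimality itself forces this factor to be large in route-rich networks.

## 5 Optimality under Arbitrary Nonnegative Correlation

We now drop (A3). In this section the costs are quadratic, so $\kappa=1$.

### 5.1 A Sharp Activation Threshold

Let $\bar V(\pi)$ be the variance of a standard normal variable conditioned on a half-line of probability $\pi$.

**Lemma 5.1 (Critical activation).**

(i) $V_r\le\bar V(\pi_r)$, and $\bar V$ is increasing.

(ii) There is $\pi^*\in(0,\frac12)$ such that $\bar V(\pi)>\pi$ on $(0,\pi^*)$ and $\bar V(\pi)<\pi$ on $(\pi^*,1)$. Numerically, $\pi^*\approx0.235$.

(iii) The function $\Lambda=\pi(\pi-\bar V(\pi))/(1-\pi)$ exceeds $1/3$ for $\pi\ge2/3$, and tends to infinity as $\pi\to1$.

**Theorem 5.2 (Sharp threshold).**

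(i) For each $\theta\in(\pi^*,1)$ there is $\psi_\theta>0$, depending only on $\theta$, with the following property. At any local minimizer, every set $S$ of free routes with $\pi_r\ge\theta$ and $\varepsilon_r\le\theta\psi_\theta/2$ satisfies $|S|\le2\operatorname{rk}(S)/\psi_\theta$.

(ii) For each $\theta\in(0,\pi^*)$ there is $\chi_\theta>0$ with the following property. Let $j\ge1$ and $\rho\ge0$ satisfy $2^j(2j+1)\rho<\chi_\theta$. Then there is a one-commodity instance with $\Sigma=\sigma^2(I+\rho AA^\top)$ and
$$n=2^j,\qquad|\mathcal E|=4j+2,\qquad\operatorname{rk}(\mathcal R)=j+1,$$
which for all small $\lambda\ge0$ has a strict interior local minimizer with every $\pi_r=\theta$.

Taking $\rho=0$ in (ii) shows that the Dead Zone Law is false for independent noise. The expected number of active routes can then be exponential in $|\mathcal E|$.

For small $\rho>0$, take $j$ as large as allowed. Then $\sum_r\pi_r=\Omega(\rho^{-1}/\log\rho^{-1})$, while Theorem 4.1 gives $O(\rho^{-1}\log\rho^{-1})$ for small $\lambda$. So the dependence of the law on $\rho$ is optimal up to logarithms.

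### 5.2 An Exact Count

To remove the factor $2/\psi_\theta$ we need joint concavity in pairs of mean flows.

**Theorem 5.3 (Concavity of clipped covariance).** Let $r\ne s$. At every point where $\pi_r,\pi_s\ge2/3$, both $\mathbb E[J_rJ_s]$ and $\operatorname{Cov}(x_r,x_s)$ have negative semidefinite Hessians as functions of $(m_r,m_s)$. This holds for all capacities and every correlation in $[0,1)$.

**Theorem 5.4 (Independence of mostly active routes).** At any local minimizer, let $S$ be the set of free routes with $\pi_r\ge2/3$ and $\varepsilon_r\le1/3$. Then
$$\boxed{\ |S|=\operatorname{rk}(S)\le|\mathcal K|+|\mathcal E|-|\mathcal V|+1.\ }$$

The condition $\varepsilon_r\le1/3$ holds throughout a bounded price box once $\lambda$ is small. The level $2/3$ cannot be lowered by much.

**Proposition 5.5 (Failure at 0.55).** For every $N\ge2$ and $\rho>0$, there is an instance with $\Sigma=\sigma^2(I+\rho AA^\top)$, $n=2N$ and $\operatorname{rk}(\mathcal R)=N+1$ that has a strict interior local minimizer with every $\pi_r>0.55$. Here $\lambda>0$, and $\bar\varepsilon$ can be made arbitrarily small.

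## 6 Comparison with the GÉANT Experiment

The instance in [1] has 24 nodes, 74 edges, 538 commodities and 1510 routes. By (1), its rank is at most $538+51=589$. The reported mean activation probability is $0.359$, so about 542 routes are active on average. This is close to the 538 given by the leading term of Corollary 4.3.

At the starting point of that experiment, all 1510 routes have $\pi_r\ge0.76$. By Theorem 5.4, at least 921 of them must be below $2/3$ at any interior local minimizer with $\bar\varepsilon\le1/3$.

This agreement motivated our results but does not test them. The error term $\Gamma$ exceeds $n$ on so small a network. Moreover, the published data do not show whether the reported point is an interior local minimizer. We ran no experiments of our own.

## 7 Conclusion

In route-rich networks, a large Dead Zone is a consequence of optimality in ONP. When overlapping routes share noise, exchanging flow between redundant active routes lowers the expected cost at second order. Every interior local optimum therefore keeps at most about one active route per commodity, although the model has no sparsity penalty. Without shared noise, this effect is guaranteed only above the activation level $\pi^*$.

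**Future works.** The best level in Theorem 5.4 lies between $0.55$ and $2/3$, and we have not determined it. It would also be useful to replace $\Gamma$ by a quantity that is small on networks of GÉANT's size, and to treat projections onto convex sets other than boxes.

## 8 Appendix

Let $\mathcal I=\varphi\circ\Phi^{-1}$. It satisfies $\mathcal I''=-1/\mathcal I$ and vanishes at $0$ and $1$. Hence $\mathcal I$ is concave, $1/\mathcal I$ is convex, and $\mathcal I(q)/q$ is decreasing.

We use two classical facts about a standard normal pair $(X,Y)$ with correlation $\tau\in(-1,1)$.

- **Price's theorem [11].** For bounded Lipschitz $F,G$, we have $\frac d{d\tau}\mathbb E[F(X)G(Y)]=\mathbb E[F'(X)G'(Y)]$.
- **Gebelein's inequality [12].** For square-integrable $F,G$, we have $|\operatorname{Cov}(F(X),G(Y))|\le|\tau|\sqrt{\operatorname{Var}F(X)\operatorname{Var}G(Y)}$.

### 8.1 Proof of Lemma 3.1

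Drop the index $r$, and let $\ell(z)$ be the numerator of $w$ at $Z=z\in[a,b]$. Then
$$\ell(a)=\varphi(a),\qquad\ell(b)=\varphi(b),\qquad\ell'=-\nu\varphi.\tag{2}$$
As a function of $\Phi(z)$, $\ell$ is a chord of the concave function $\mathcal I$. So $0<w\le1$ when $J=1$.

Integrate by parts, using $\int_a^b(z-\nu)\varphi=0$ in both of the following identities:
$$\mathbb Ew=\int_a^b\ell=\big[(z-\nu)\varphi\big]_a^b,\qquad \pi V=\int_a^b(z-\nu)z\varphi=\pi-\big[(z-\nu)\varphi\big]_a^b.$$
Thus $\mathbb Ew=\pi(1-V)$.

Since $\varphi/\Phi$ decreases, $\varphi(a)/\varphi(z)\ge\Phi(a)/\Phi(z)\ge\Phi(a)$ on $[a,b]$. By symmetry, $\varphi(b)/\varphi(z)\ge\Phi(-b)$. Put $\alpha=\Phi(a)/(1-\pi)$, so that $1-\alpha=\Phi(-b)/(1-\pi)$. When $J=1$, concavity of the square root gives
$$\sqrt w\ge\sqrt{1-\pi}\,\sqrt{\alpha(1-U)+(1-\alpha)U}\ge\sqrt{1-\pi}\,\big(\alpha\sqrt{1-U}+(1-\alpha)\sqrt U\big).$$
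Given $J=1$, the variable $U$ is uniform on $(0,1)$, so the last bracket has conditional mean $2/3$. ∎

### 8.2 Proof of Lemma 3.2

The function $F(t)=\mathbb E\,G(x)$ is a Gaussian convolution of a bounded function, so it is smooth. Dominated convergence gives $\partial_rF=\mathbb E[\partial_rG\,J_r]$. For $s\neq r$, the indicator $J_r$ does not depend on $t_s$, so $\partial_{rs}F=\mathbb E[\partial_{rs}G\,J_rJ_s]$.

For the diagonal entries, put $\gamma(z)=\mathbb E[\partial_rG(x)\mid Z_r=z]$ on $[a_r,b_r]$. Then $\partial_rF=\int_{a_r}^{b_r}\gamma\varphi$. Both endpoints have $t_r$-derivative $-1/\sigma_r$, so Leibniz's rule gives
$$\partial_{rr}F=\mathbb E[\partial_{rr}G\,J_r]-\sigma_r^{-1}\big[\gamma\varphi\big]_{a_r}^{b_r}.$$
Given $Z_r=z$, the latent demand on route $s$ is $t_s+z\Sigma_{rs}/\sigma_r$ plus a Gaussian residual. The residuals are independent of $Z_r$, and nondegenerate for $s\ne r$. Hence
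$$\gamma'(z)=\sum_s\frac{\Sigma_{rs}}{\sigma_r}\,\mathbb E[\partial_{rs}G\,J_s\mid Z_r=z].\tag{3}$$

We have $d\pi_r/dt_r=\pi_r\nu_r/\sigma_r$. Along the line $m+\xi v$ it follows that $t_r'=u_r$ and $t_r''=-\nu_ru_r^2/\sigma_r$. The second derivative of $F$ along this line is $u^\top\nabla^2F\,u+\sum_r\partial_rF\,t_r''$. It equals the double sum in the lemma minus
$$\sum_r\frac{u_r^2}{\sigma_r}\Big(\big[\gamma\varphi\big]_{a_r}^{b_r}+\nu_r\int_{a_r}^{b_r}\gamma\varphi\Big)\overset{(2)}=\sum_r\frac{u_r^2}{\sigma_r}\int_{a_r}^{b_r}\gamma'\ell\overset{(3)}=\sum_rD_r(G)u_r^2.$$

Finally, $p=B^{-1}(t-\mu)$. So the regularizer has second derivative
$$\lambda\|B^{-1}u\|_2^2-\lambda\sum_r(B^{-\top}p)_r\,\nu_ru_r^2/\sigma_r,$$
and the stated bound follows from the definition of $\varepsilon_r$. ∎

### 8.3 Proof of Proposition 3.4

By (A1), $\partial_{rs}C\ge Q_{rs}\ge0$ and $\nabla^2C\preceq\kappa Q$. With (A2) and Lemma 3.1, this gives
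$$D_r\ge\sum_s\frac{\Sigma_{rs}}{\Sigma_{rr}}Q_{rs}\,\mathbb E[J_sw_r]\ge Q_{rr}\pi_r(1-V_r)>0.\tag{4}$$

Let $v$ be supported on $S$, with $Kv=0$ and $A^\top v=0$. Moving along $m+\xi v$ preserves $Km$ and changes $t_r$ only on free routes. This motion is feasible for small $\xi$ of either sign, so the second derivative of $f$ along it is nonnegative.

Since $Qv=0$, we have
$$\sum_{r,s}u_ru_sQ_{rs}\mathbb E[J_rJ_s]=u^\top\big(Q\odot\operatorname{Cov}(J)\big)u,$$
where $\odot$ is the entrywise product. Lemma 3.2 therefore yields
$$u^\top Wu\ge\sum_rD_ru_r^2,\qquad W=\kappa\,Q\odot\operatorname{Cov}(J)+\operatorname{Diag}\big(Q_{rr}(1-\pi_r)\varepsilon_r\big).$$
The matrix $W$ is positive semidefinite by the Schur product theorem, and $W_{rr}/D_r=\eta_r$.

The admissible vectors $u$ form a subspace of dimension $|S|-\operatorname{rk}(S)$. So the positive semidefinite matrix $(W_{rs}/\sqrt{D_rD_s})_{r,s\in S}$ has at least that many eigenvalues of size at least $1$. Taking its trace gives $\sum_{r\in S}(1-\eta_r)\le\operatorname{rk}(S)$. To obtain positive parts, apply this to $\{r\in S:\eta_r<1\}$, whose rank is at most $\operatorname{rk}(S)$. ∎

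### 8.4 Proof of Theorem 4.1

**Step 1 (Edge shares).** Let $N_e=\sum_{s\ni e}J_s$ be the number of active routes on edge $e$. For $e\in r$ put $\omega_{re}=2c_e/Q_{rr}$, so that $\sum_{e\in r}\omega_{re}=1$. With the convention $0/0=0$, define
$$h_r=\sum_{e\in r}\omega_{re}\,\mathbb E[J_r/N_e]>0.$$
For each edge, $\sum_{r\ni e}J_r/N_e\le1$. Since $\omega_{re}\le1$, it follows that
$$\sum_rh_r\le|\mathcal E|.\tag{5}$$

**Step 2 (Crowding gives curvature).** By (4) and (A3),
$$D_r\ge\varrho\,Q_{rr}\sum_{e\in r}\omega_{re}\,\mathbb E[w_rN_e].$$
Apply Cauchy–Schwarz jointly in $e$ and the noise, and then Lemma 3.1:
$$h_r\sum_{e\in r}\omega_{re}\,\mathbb E[w_rN_e]\ge\big(\mathbb E\sqrt{w_r}\big)^2\ge\tfrac49\pi_r^2(1-\pi_r).$$
Put $\Gamma_r=9h_r/(4\varrho)$. The last two displays and (5) give
$$\eta_r\le\Gamma_r\Big(\frac\kappa{\pi_r}+\frac{\varepsilon_r}{\pi_r^2}\Big),\qquad\sum_r\Gamma_r\le\Gamma.\tag{6}$$

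**Step 3 (Part (i)).** Since $1=(1-\eta_r)_++\min(1,\eta_r)$, inequality (6) gives
$$\begin{aligned}\pi_r&\le(1-\eta_r)_++\min\big(\pi_r,\ \kappa\Gamma_r+\Gamma_r\varepsilon_r/\pi_r\big)\\&\le(1-\eta_r)_++\kappa\Gamma_r+\sqrt{\Gamma_r\varepsilon_r}.\end{aligned}$$
Sum over $S$. Use Proposition 3.4 for the first term and Cauchy–Schwarz for the last.

**Step 4 (Part (ii)).** Let $S$ consist of the free routes with $\pi_r\ge\delta$. Proposition 3.4 and (6) give
$$|S|\le\operatorname{rk}(S)+\Gamma(\kappa/\delta+\bar\varepsilon/\delta^2).$$
Subtract the number of commodities served by $S$ and apply (1). ∎

### 8.5 Proof of Proposition 4.2

View $\pi_r$ as a function of $m_r$. Its derivative is $\nu_r/\sigma_r$. This decreases in $m_r$, because the interval $(a_r,b_r)$ moves to the left. So $\pi_r$ is concave, and it tends to $0$ as $m_r\to0$. With $y=(Km)_k\ge m_r$, we obtain $\pi_r(m_r)\ge(m_r/y)\,\pi_r(y)$.

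Let $t$ be the latent mean that gives route $r$ the mean flow $y$. The projection is 1-Lipschitz, so $|y-\Pi_{[0,\bar x_r]}(t)|\le\sigma_r\mathbb E|Z_r|<\sigma_r$. Hence
$$(z-1)\sigma_r<t<\bar x_r-(z-1)\sigma_r,$$
and $\pi_r(y)\ge1-2\Phi(1-z)$. Sum over the routes of $k$. ∎

### 8.6 Proof of Lemma 5.1

**(i)** A standard normal conditioned on an interval of mass $\pi$ has the law of $\Phi^{-1}(\alpha+\pi U)$. Here $U$ is uniform on $(0,1)$ and $0\le\alpha\le1-\pi$. With $U'$ an independent copy of $U$, the variance is
$$\frac12\,\mathbb E\Big(\int_{U\wedge U'}^{U\vee U'}\frac{\pi\,dy}{\mathcal I(\alpha+\pi y)}\Big)^2.$$
This is convex in $\alpha$. So it is largest at $\alpha\in\{0,1-\pi\}$, which are the two half-lines. At $\alpha=0$, the integrand increases with $\pi$.

**(iii), and (ii) for $\pi\ge1/2$.** Let $\pi=\Phi(z)$ with $z\ge0$. Put $H(z)=\varphi(z)/\Phi(-z)$ and $E(z)=z+\varphi(z)/\pi$. The truncated normal variance formula reads $\pi(1-\bar V(\pi))=\varphi(z)E(z)$. It gives
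$$\Lambda=HE-\Phi(z),\qquad E'=\bar V(\pi)>0,\qquad H'=1-\bar V(1-\pi).$$
By (i), $H'\ge1-\bar V(\frac12)=4\varphi(0)^2>0.636$. Also $E\ge E(0)>0.797$. Therefore
$$d\Lambda/dz\ge H'E-\varphi(0)>0.1.$$
At $z=0$ we have $\Lambda=4\varphi(0)^2-\frac12>0$. At $\pi=2/3$ we have $H>1.09$ and $E>0.97$, so $\Lambda>0.39$. These facts prove both claims.

**(ii) for $\pi\le1/2$.** Let $\pi=\Phi(-a)$ with $a\ge0$, and set
$$G(a)=\pi^2(\pi-\bar V(\pi))=\pi^3-\pi^2-a\varphi(a)\pi+\varphi(a)^2.$$
Differentiation gives $G'=\varphi\,\pi^2(R-3)$, where
$$R(a)=\frac{(1+a^2)\pi-a\varphi(a)}{\pi^2}=\frac{\mathbb E(Z-a)_+^2}{\pi^2}=\frac{\varphi(a)}{\pi^2}\int_0^\infty y^2e^{-ay-y^2/2}\,dy.$$
The integral is log-convex in $a$, and $(\log\pi)''=\bar V(\pi)-1$. Thus $(\log R)''\ge1-2\bar V(\pi)>0$.

Moreover $R(0)=2$ and $R\ge\Phi(-a-1)/\pi^2\to\infty$. So $G$ first decreases and then increases. Since $G(0)>0$ and $G(\infty)=0$, it changes sign exactly once. Evaluating at $a=0.72$ and $a=0.73$ shows that the zero lies between them. ∎

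### 8.7 Proof of Theorem 5.2

**(i)** Put
$$\psi_\theta=\inf_{\theta\le\pi<1}\Big(1-\frac{1-\pi}{1-\bar V(\pi)}\Big).$$
The bracket equals $\Lambda/(\Lambda+\pi)$. By Lemma 5.1 it is positive on $[\theta,1)$ and tends to $1$ as $\pi\to1$. It is continuous, so $\psi_\theta>0$.

For $r\in S$, inequality (4) and Lemma 5.1(i) give
$$\eta_r\le(1-\psi_\theta)(1+\varepsilon_r/\pi_r)\le1-\psi_\theta/2.$$
Now apply Proposition 3.4.

**(ii)** Call two parallel two-edge paths a *diamond*. Take one edge of cost $y^2$, followed by $j$ cost-free diamonds in series, and add an unused return edge. All $n=2^j$ source–sink paths are routes. They have length $L=2j+1$, their rank is $j+1$, and $C(x)=(\sum_rx_r)^2$. Choose $\sigma$ so that $\sigma_r=1$. Distinct routes then have correlation at most $\rho L$.

Since $\bar V(\theta)>\theta$, some bounded interval $(a,b)$ has Gaussian mass $\theta$ and conditional variance $V>\theta$. Set $\bar x_r=b-a$, $B=-I$ and $\mu=(1-a)\mathbf 1$, and take the price box $[0,2]^n$. At $p=\mathbf 1$ we have $(a_r,b_r)=(a,b)$ for all $r$. Let $l$ be the total mean flow at this point.

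Gebelein's inequality gives
$$\mathbb E\Big(\sum_ru_rJ_r\Big)^2\ge\operatorname{Var}\Big(\sum_ru_rJ_r\Big)\ge\theta(1-\theta-n\rho L)\|u\|_2^2.$$
Lemma 3.1 gives $D_r\le2\theta(1-V+n\rho L)$. By Lemma 3.2, the second derivative of $\mathbb E\,C$ along any direction in mean flows is at least
$$2\theta(V-\theta-2n\rho L)\|u\|_2^2.$$
So the Hessian is positive definite if we take $\chi_\theta=(V-\theta)/2$.

By symmetry, $\nabla_mf$ is a multiple of $\mathbf 1$. At $\lambda=0$ the multiple is $2\,\mathbb E[\sum_sx_s\mid J_r=1]>0$. For small $\lambda$, the multiple stays positive and the Hessian stays positive definite. Every feasible displacement has a nonnegative first-order term, so the point is a strict local minimizer. ∎

### 8.8 Proof of Theorem 5.3

Rescale so that $\sigma_r=\sigma_s=1$. Unprimed symbols refer to route $r$ and primed symbols to route $s$. Let $(X,Y)$ be standard normal with correlation $\tau\in[0,1)$ and density $\varphi_\tau$. Put $\bar\tau=\sqrt{1-\tau^2}$ and
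$$P_\tau=\mathbb P(a<X<b,\ a'<Y<b').$$
By Price's theorem, $\operatorname{Cov}(x_r,x_s)=\int_0^{\Sigma_{rs}}P_\tau\,d\tau$. The coordinates $(m,m')$ do not depend on $\tau$. It therefore suffices to show that each $P_\tau$ has a negative semidefinite Hessian.

**Step 1 (The Hessian).** Let $q(y)=\mathbb P(a'<Y<b'\mid X=y)$. Differentiating in the latent means gives $\partial_tP_\tau=\varphi(a)q(a)-\varphi(b)q(b)$ and
$$\Delta:=\partial_t\partial_{t'}P_\tau=\varphi_\tau(a,a')+\varphi_\tau(b,b')-\varphi_\tau(a,b')-\varphi_\tau(b,a').$$
Since $\partial_yq=\tau\,\partial_{t'}q$, we also have
$$\partial_t^2P_\tau=a\varphi(a)q(a)-b\varphi(b)q(b)-\tau\Delta.$$

For $y\in\{a,b\}$ put $M_y=|y-\nu|\,\varphi(y)q(y)$, and let $M=M_a+M_b$. Then
$$\pi^2\partial_m^2P_\tau=\partial_t^2P_\tau-\nu\,\partial_tP_\tau=-(M+\tau\Delta).$$
Define $M'_{y'}$ and $M'$ symmetrically. We must show that
$$\begin{pmatrix}M+\tau\Delta&-\Delta\\-\Delta&M'+\tau\Delta\end{pmatrix}\succeq0.\tag{7}$$

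**Step 2 (Intervals of mass at least $2/3$).** Let $z_0=\Phi^{-1}(2/3)>0.43$ and $z_1=\Phi^{-1}(5/6)\in(0.967,0.968)$. Such an interval satisfies $a\le-z_0$, $b\ge z_0$ and $b-a\ge2z_1$.

It also satisfies $\nu-a\ge0.9$. To see this, let $T$ have density $2(\pi-y)/\pi^2$ on $(0,\pi)$, so that $\operatorname{Var}T=\pi^2/18$. By Jensen's inequality,
$$\nu-a=\frac1\pi\int_a^b\big(\Phi(b)-\Phi(y)\big)dy=\frac\pi2\,\mathbb E\frac1{\mathcal I(\Phi(a)+T)}\ge\frac{\pi}{2\,\mathbb E\,\mathcal I(\Phi(a)+T)}.$$
From $\mathcal I''\le-1/\varphi(0)$ we get $\mathcal I(y)\le\varphi(0)-(y-\frac12)^2/(2\varphi(0))$. Hence
$$\mathbb E\,\mathcal I(\Phi(a)+T)\le\varphi(0)-\frac{\pi^2}{36\varphi(0)}<0.369,$$
and so $\nu-a\ge1/(3\cdot0.369)>0.9$. By reflection, $b-\nu\ge0.9$ as well.

**Step 3 (A bound at each corner).** Fix $y\in\{a,b\}$ and $y'\in\{a',b'\}$. Put $k=\operatorname{sgn}(y')(y'-\tau y)/\bar\tau$. Integrating the conditional density of $Y$ inward from $y'$ gives
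$$\varphi(y)q(y)=\bar\tau\,\varphi_\tau(y,y')\int_0^{(b'-a')/\bar\tau}e^{k\xi-\xi^2/2}\,d\xi.$$
Restrict the integral to $[0,2z_1]$ and center it at $z_1$. It is then at least
$$e^{kz_1-z_1^2/2}\int_{-z_1}^{z_1}\cosh\big((k-z_1)\xi\big)e^{-\xi^2/2}\,d\xi\ge\frac{2e^{-z_1^2/2}}{3\varphi(0)}\,e^{kz_1}\ge1.04\,e^{kz_1}.$$
Together with Step 2, this gives
$$M_y\ge0.93\,\bar\tau\,\varphi_\tau(y,y')\,e^{kz_1},\tag{8}$$
and the symmetric bound holds for $M'_{y'}$. We now use $e^\xi\ge e\xi$ and $0.93\,e\,z_0z_1>1$.

If $y$ and $y'$ have opposite signs, then $k\ge z_0(1+\tau)/\bar\tau$. So
$$M_y,\ M'_{y'}\ \ge(1+\tau)\varphi_\tau(y,y').\tag{9}$$
If they have the same sign, the average of $k$ and its symmetric counterpart is
$$\frac{(|y|+|y'|)(1-\tau)}{2\bar\tau}\ge\frac{z_0(1-\tau)}{\bar\tau}.$$
Taking the geometric mean of the two bounds (8) then gives
$$\sqrt{M_yM'_{y'}}\ge(1-\tau)\varphi_\tau(y,y').\tag{10}$$

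**Step 4 (Conclusion).** Suppose that $\Delta<0$. Then $|\Delta|\le\varphi_\tau(a,b')+\varphi_\tau(b,a')$, so (9) gives $M,M'\ge(1+\tau)|\Delta|$. Both diagonal entries in (7) are then at least $|\Delta|$, and (7) holds.

Suppose that $\Delta\ge0$. By Cauchy–Schwarz and (10),
$$\sqrt{MM'}\ge\sqrt{M_aM'_{a'}}+\sqrt{M_bM'_{b'}}\ge(1-\tau)\Delta.$$
The diagonal entries in (7) are positive, and their product is at least $(\sqrt{MM'}+\tau\Delta)^2\ge\Delta^2$. So (7) holds in this case too. ∎

### 8.9 Proof of Theorem 5.4

Suppose that $|S|>\operatorname{rk}(S)$. Choose $v\ne0$ supported on $S$ with $Kv=0$ and $A^\top v=0$. As in §8.3, the second derivative of $f$ along $m+\xi v$ must be nonnegative.

For quadratic costs,
$$\mathbb E\,C(x)=C(m)+\tfrac12\sum_rQ_{rr}\operatorname{Var}(x_r)+\sum_{r<s}Q_{rs}\operatorname{Cov}(x_r,x_s).$$
The term $C(m)$ is constant along the line. Each covariance has a nonpositive second derivative:

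- If $r,s\in S$, this is Theorem 5.3.
- If only $r$ is in $S$, Lemma 3.2 with $G=x_rx_s$ gives the value $-(\Sigma_{rs}/\Sigma_{rr})\,\mathbb E[J_sw_r]\,u_r^2\le0$.
- If neither route is in $S$, the covariance is constant.

By Lemmas 3.1 and 3.2 with $G=x_r^2/2$, the second derivative of $\frac12\operatorname{Var}(x_r)$ is
$$\pi_rV_ru_r^2-v_r^2=-\pi_r(\pi_r-V_r)u_r^2.$$
Adding the regularizer and using Lemma 5.1(i) and (iii), we obtain
$$\frac{d^2f}{d\xi^2}\le\sum_{r\in S}Q_{rr}(1-\pi_r)\big(\varepsilon_r-\Lambda(\pi_r)\big)u_r^2<0.$$
This is a contradiction. The numerical bound follows from (1). ∎

### 8.10 Proof of Proposition 5.5

Join each of $N$ sources to a hub by a private path of $T$ edges. One edge of each path has cost $y^2$, and the others are cost-free. Join the hub to a common sink by one diamond with linear costs, and add unused return edges. Each commodity has two routes, and the rank is $N+1$.

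Choose $\sigma$ so that $\sigma_r=1$. The two routes of a commodity then have correlation $\rho T/(1+\rho(T+2))$, which tends to $1$ as $T\to\infty$.

Give all routes the same capacity $\bar x$, and put $z=0.13$. Take $B=-I$, the price box $[0,2]^n$, and $p=\mathbf 1$. Choose $\mu$ so that $t_r=z$ on the first branch of the diamond and $t_r=\bar x-z$ on the second. As $\bar x\to\infty$, the two activation intervals tend to $(-z,\infty)$ and $(-\infty,z)$. Each has mass $\pi=\Phi(z)>0.551$.

The mean-flow Hessian of $\mathbb E\,C$ is block diagonal by commodity. Let $T,\bar x\to\infty$. For the two routes $r,s$ of a commodity, bounded convergence gives
$$\mathbb E[J_rJ_s]\to2\pi-1,\qquad \mathbb E[J_sw_r]\to\frac{\varphi(z)}\pi\int_{-z}^z\Phi(-y)\,dy=\frac{z\varphi(z)}\pi.$$
By Lemma 3.2, each block, written in the variables $u$, tends to
$$2\begin{pmatrix}\pi\bar V(\pi)-z\varphi(z)/\pi&2\pi-1\\2\pi-1&\pi\bar V(\pi)-z\varphi(z)/\pi\end{pmatrix}.$$
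Inside the matrix, the diagonal entries exceed $0.123$ and the off-diagonal entries lie in $(0,0.104)$. So the limit is positive definite.

Fix large $T$ and $\bar x$, and then any sufficiently small $\lambda>0$. Then $\nabla_m^2f\succ0$ and every $\pi_r>0.55$. The linear costs on the diamond do not affect this Hessian. Choose them nonnegative so that the two partial derivatives of $f$ within a commodity are equal and positive. By symmetry, one choice works for all commodities.

Finally set $l=Km$. Every feasible displacement then has a nonnegative first-order term, so $p$ is a strict local minimizer. ∎
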